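# Computing robust basestock levels by pricing risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Özbay showed that the worst-case cost of a constant, nonnegative basestock for a single buffer can be computed in polynomial time when demand obeys risk budgets. This paper proves their result with one perturbation lemma. For $T$ periods and final budget $\Gamma_T\ge1$, the proof uses $O(T^2\Gamma_T)$ linear programs in place of $O(T^4\Gamma_T)$, together with one dynamic program.

## 1 Introduction

This paper revisits the robust basestock problem of Bienstock and Özbay [BO05]. A buffer is operated for $T$ periods, starting from a given inventory $x_1$ of either sign. Period $t$ has unit costs $c_t,h_t,b_t\ge0$ for ordering, holding and backlogging. Under *basestock* $\sigma\ge0$, three things happen in period $t$:

(a) The amount $u_t=\max\{\sigma-x_t,0\}$ is ordered, at cost $c_tu_t$.

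(b) A demand $d_t\ge0$ leaves inventory $x_{t+1}=x_t+u_t-d_t$.

(c) The charge $\mathcal W_t(x_{t+1})$ is paid, where $\mathcal W_t(x)=\max\{h_tx,-b_tx\}$.

Let $cost(\sigma,d)$ be the total paid. For an uncertainty set $\mathcal D$, the goal is to minimize

$$V(\sigma)=\max_{d\in\mathcal D}cost(\sigma,d)$$

over $\sigma\ge0$. Evaluating $V(\sigma)$ is the *adversarial problem*.

The *risk budgets model* of Bertsimas and Thiele [BT06] has data $0\le\delta_t\le\mu_t$ and $0\le\Gamma_1\le\dots\le\Gamma_T$. Its set $\mathcal D$ consists of the vectors $d$ of the form

$$d_t=\mu_t+\delta_tz_t,\qquad |z_t|\le1,\qquad \sum_{j\le t}|z_j|\le\Gamma_t\qquad(1\le t\le T).$$

The budgets may be fractional. Replacing $\Gamma_t$ by $\min\{\Gamma_t,t\}$ leaves $\mathcal D$ unchanged, so we assume $\Gamma_t\le t$. We write $K=\lfloor\Gamma_T\rfloor+1$.

### 1.1 Prior work

Bienstock and Özbay minimize $V$ by decomposition in the style of Benders [B62]. Their central theoretical result is that the adversarial problem under risk budgets can be solved exactly in polynomial time, using $O(T^4K)$ linear programs with fewer than $4T$ variables. It carries no theorem number, and is established in Sections 4.2–4.2.4 of [BO05].

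Their proof distinguishes three periods: the first in which inventory is at most $\sigma$, one in which a budget is tight, and one with a fractional deviation. These divide the horizon into three sets, each with its own optimization problem. The three solutions are matched by enumerating five parameters. One matching constraint is discontinuous, which requires a boundary case analysis and a parametric pivot.

For two special cases, [BO05] quotes better bounds from the thesis [O06]. These are $O(T^2K)$ steps (linear programs) for integral budgets, and $O(T^2)$ time with no linear programs when $\Gamma_t=t$. Our comparisons are with the report [BO05]; we have not seen the thesis.

Agra, Santos, Nace and Poss [ASNP16] give dynamic programs and approximation schemes for other budgeted adversarial problems, including lot sizing. Guillaume, Kasperski and Zieliński [GKZ20] treat fixed production plans with uncertain cumulative demands. We know of no later simplification of the basestock result.

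Several of our ingredients are borrowed:

- Cutting the horizon where inventory reaches $\sigma$, after which the cost is separable and convex, is from [BO05].
- Lemma 2.3(a) and recursion (7) adapt the treatment of constant-capacity lot sizing by Florian and Klein [FK71]. A similar shift of a block of cumulative quantities appears in [GKZ20, Lemma 3].
- Restricting the multiplier of a budget to a short list is familiar from Bertsimas and Sim [BS03].
- The termination argument in Section 2.3 is the usual one for cutting planes [K60].

The new step is Lemma 2.3(b). It shows that the same shift which governs the periods after the cut also determines how much risk is spent before it. This removes the three-way partition, the five-parameter enumeration and the boundary analysis.

### 1.2 Results in this paper

Throughout, costs are nonnegative and may vary with time, and $x_1$ is arbitrary. The main result is the following.

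**Theorem 1.1** *In the risk budgets model, for any $\sigma\ge0$, the value $V(\sigma)$ and a demand vector attaining it can be computed with $O(T^2K)$ linear programs and $O(T^4K)$ further arithmetic operations. Each program has at most $2T$ variables and $O(T)$ constraints. For integral budgets, $O(T^2)$ programs and $O(T^3K)$ operations suffice. In particular, on rational data the adversarial problem is solvable in polynomial time.*

The only outside result used is that rational linear programs can be solved in polynomial time [GLS93]. The condition $\Gamma_t\le\Gamma_{t-1}+1$ of [BO05] is not needed.

Theorem 1.1 implements Step 2 of the following method from [BO05]. Put $\bar\sigma=\max\{x_1,\max_t(\mu_t+\delta_t)\}$ and fix a tolerance $\epsilon>0$.

**Algorithm 1.2** Start with $\tilde D=\{\mu\}$ and $U=+\infty$.

1. **Decision maker's problem.** Find $\sigma\in[0,\bar\sigma]$ minimizing $\max_{d\in\tilde D}cost(\sigma,d)$. Call the minimum $L$.
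2. **Adversarial problem.** Add to $\tilde D$ a demand vector attaining $V(\sigma)$, and set $U\leftarrow\min\{U,V(\sigma)\}$.
3. If $U-L\le\epsilon$, output a basestock that attained $U$. Otherwise go to Step 1.

We also prove the following supporting facts.

(i) Step 1 takes time polynomial in the size of the data and of $\tilde D$. The proof covers safety stocks too, and improves the $O(T^2)$ convex pieces of [BO05, Theorem 6.2] to $2T+1$.

(ii) Algorithm 1.2 terminates with a basestock whose worst-case cost is within $\epsilon$ of the optimum. As in [BO05], no polynomial bound on the number of iterations is claimed.

(iii) When $\Gamma_t=t$ for all $t$, the adversarial problem takes $O(T^2)$ operations and no linear programs.

The static, bursty demand and other models of [BO05] are not treated here.

Section 2 proves (i), Theorem 1.1 and (ii), in that order. The proof of Theorem 1.1 uses only equation (1) and Section 2.2. Section 3 proves (iii) and discusses negative basestocks.

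## 2 The basestock problem

We begin with a standard change to cumulative quantities. Let $D_t=d_1+\dots+d_t$ and $Y_t=x_1+u_1+\dots+u_t$, so that $D_0=0$, $Y_0=x_1$ and $x_{t+1}=Y_t-D_t$. If period $t$ orders up to a level $\sigma_t$, then

$$Y_t=\max\{Y_{t-1},\ \sigma_t+D_{t-1}\},\qquad cost=\sum_{t=1}^T\big(c_t(Y_t-Y_{t-1})+\mathcal W_t(Y_t-D_t)\big).\tag{1}$$

### 2.1 The decision maker's problem

In this subsection each $\sigma_t$ is an affine function of one parameter $\theta$. This includes constant basestocks and the safety stocks of [BO05].

**Lemma 2.1** *For fixed $d$, the real line can be divided into at most $2T+1$ intervals on each of which every $Y_t$ is affine in $\theta$. On each of them the cost is convex and piecewise linear.*

*Proof.* By (1), each $Y_t$ is convex and piecewise linear in $\theta$. The affine function $\sigma_t+D_{t-1}$ exceeds the convex function $Y_{t-1}$ on an interval, possibly empty. So $Y_t$ has at most two breakpoints that $Y_{t-1}$ lacks, and there are at most $2T$ in all. Between them, the cost in (1) is a sum of maxima of affine functions. ■

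The breakpoints for all $d\in\tilde D$ cut the range of $\theta$ into at most $2T|\tilde D|+1$ intervals. On each, minimizing the largest cost is a linear program, with one auxiliary variable for each term $\mathcal W_t$ and one for the maximum. This proves (i).

### 2.2 The adversarial problem under the risk budgets model

Fix $\sigma\ge0$ and put $c_{T+1}=0$. Let $s_t$ stand for the risk allotted to periods $1,\dots,t$, with $s_0=0$. Then $d\in\mathcal D$ if and only if some $s$ satisfies, for $1\le t\le T$,

$$0\le s_t-s_{t-1}\le1,\qquad s_t\le\Gamma_t,\tag{2}$$

$$|d_t-\mu_t|\le\delta_t(s_t-s_{t-1}).\tag{3}$$

Since $D_t$ is nondecreasing, every $d\in\mathcal D$ has a *cut*: an index $k\in\{0,\dots,T\}$ with

$$\sigma+D_{k-1}\le x_1\le\sigma+D_k.\tag{4}$$

Here the left inequality is dropped if $k=0$, and the right one if $k=T$. By (1), $Y_t=x_1$ for $t\le k$ and $Y_t=\sigma+D_{t-1}$ for $t>k$. Therefore

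$$cost(\sigma,d)=\Big[\sum_{t\le k}\mathcal W_t(x_1-D_t)+c_{k+1}(\sigma+D_k-x_1)\Big]+\sum_{t>k}\big(\mathcal W_t(\sigma-d_t)+c_{t+1}d_t\big).\tag{5}$$

We call periods $1,\dots,k$ the *head* and the others the *tail*.

Let $P_k$ be the polytope of vectors $y=(d_1,\dots,d_k,s_1,\dots,s_k)$ that satisfy (4), and satisfy (2) and (3) for $t\le k$. Write $\rho(y)=s_k$. (The set $P_0$ is a single point if $x_1\le\sigma$, and is empty otherwise.) On $P_k$ we have $x_1-D_t\ge\sigma\ge0$ for $t<k$. So the bracket in (5) is the larger of the two affine functions

$$\ell(y)=\sum_{1\le t<k}h_t(x_1-D_t)+w\,(x_1-D_k)+c_{k+1}(\sigma+D_k-x_1),\qquad w\in\{h_k,-b_k\},$$

where $h_0=b_0=0$.

In the tail, let $\phi_t(r)$ be the maximum of $\mathcal W_t(\sigma-d_t)+c_{t+1}d_t$ over $|d_t-\mu_t|\le\delta_tr$. It is attained at one of $d_t=\mu_t\pm\delta_tr$, and

$$\phi_t(r)=c_{t+1}\mu_t+\max\big\{h_t(\sigma-\mu_t)+\delta_t|c_{t+1}-h_t|\,r,\ \ b_t(\mu_t-\sigma)+\delta_t(c_{t+1}+b_t)\,r\big\}.\tag{6}$$

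Maximizing (5) over the tail demands first gives the following.

**Remark 2.1** $V(\sigma)$ is the largest optimal value among the at most $2(T+1)$ problems

$$\boldsymbol{Q(k,\ell):}\qquad\max\ \ell(y)+\sum_{t>k}\phi_t(s_t-s_{t-1})\quad\text{s.t.}\quad y\in P_k,\quad s_k=\rho(y),\quad\text{(2) for }t>k.$$

Each has a compact feasible set. This set is nonempty whenever $P_k$ is, since $s$ may stay constant after $k$.

**Definition 2.2** *The* grid $G$ *is the set of points of $[0,\Gamma_T]$ that differ from some $\Gamma_t$ by an integer. The set $\Lambda$ of* prices *consists of $0$ and the at most $2T$ slopes in (6). A tail period $t$ is* fractional *if $0<s_t-s_{t-1}<1$.*

**Lemma 2.3** *Suppose $P_k\ne\emptyset$. Among the optimal solutions of $Q(k,\ell)$, let $(y^*,s^*)$ minimize $s_k+\dots+s_T$.*

*(a) If period $t$ is fractional, then $s^*_t\in G$.*

*(b) If $s^*_k\notin G$, then for some $\lambda\in\Lambda$ the point $y^*$ maximizes $\ell-\lambda\rho$ over $P_k$, and has the least $\rho$ among the maximizers.*

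*Proof.* Suppose $i\ge k$ and $s^*_i\notin G$. Let $j$ be the first fractional period after $i$, and let $\lambda$ be the slope of a piece of (6) that attains $\phi_j(s^*_j-s^*_{j-1})$. If there is no such period, take $j=T+1$ and $\lambda=0$.

*Shift* the numbers $s^*_i,\dots,s^*_{j-1}$ by a small amount $\varepsilon$ of either sign. They differ from $s^*_i$ by integers, so none of them equals a budget, and the budget constraints survive. The only increment after period $i$ that changes is that of period $j$, if $j\le T$, and it stays in $(0,1)$. So (2) still holds for $t>i$, and $\sum_{t>i}\phi_t$ changes by at least $-\lambda\varepsilon$.

(a) If $i$ is a fractional period, the shifted solution is feasible for both signs of $\varepsilon$. Its objective is convex in $\varepsilon$ and is largest at $0$, so it is constant near $0$. A shift with $\varepsilon<0$ then contradicts the choice of $s^*$.

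(b) Let $i=k$ and take any $y\in P_k$. For small $\eta>0$, replace $y^*$ by $y^*+\eta(y-y^*)$ and shift by $\varepsilon=\eta(\rho(y)-\rho(y^*))$. The result is feasible, and the objective changes by at least $\eta\Delta$, where

$$\Delta=(\ell-\lambda\rho)(y)-(\ell-\lambda\rho)(y^*).$$

Optimality gives $\Delta\le0$. If $\Delta=0$, the new solution is also optimal. The choice of $s^*$ then forces $\varepsilon\ge0$, that is, $\rho(y)\ge\rho(y^*)$. ■

#### 2.2.1 Handling the head

For each pair $(k,\ell)$ we form a list $C(k,\ell)$ of candidates, skipping infeasible programs:

- for each $g\in G$, a maximizer of $\ell$ over $\{y\in P_k:\rho(y)=g\}$, found by one linear program;
- for each $\lambda\in\Lambda$, a maximizer of $\ell-\lambda\rho$ over $P_k$ with least $\rho$, found by two linear programs.

Some candidate $y$ has $\rho(y)=s^*_k$ and $\ell(y)\ge\ell(y^*)$. It is of the first kind if $s^*_k\in G$. Otherwise Lemma 2.3(b) provides one of the second kind.

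#### 2.2.2 Handling the tail

Set $F_{T+1}=0$, and for $0\le s\le\Gamma_t$ define

$$F_t(s)=\max\big\{\phi_t(s'-s)+F_{t+1}(s')\ :\ s'\in\{s,s+1\}\cup G,\ \ s\le s'\le\min\{s+1,\Gamma_t\}\big\}.\tag{7}$$

Every sequence of moves allowed in (7) satisfies (2). By Lemma 2.3(a), the sequence $s^*_k,\dots,s^*_T$ is one of them.

#### 2.2.3 The algorithm

*Proof of Theorem 1.1.* We claim that

$$V(\sigma)=\max_{k,\ell}\ \max_{y\in C(k,\ell)}\ \big(\ell(y)+F_{k+1}(\rho(y))\big).\tag{8}$$

Each term on the right is the value of a feasible solution of $Q(k,\ell)$. By Sections 2.2.1 and 2.2.2, for each feasible $Q(k,\ell)$ some term reaches its optimum. So (8) follows from Remark 2.1. A worst-case demand vector consists of the demands in the best $y$, followed by those attaining $\phi_t$ along the best sequence in (7).

It remains to count. Let $m\le T$ be the number of distinct fractional parts among the budgets. Then $|G|\le mK$ and $|\Lambda|\le2T+1$, so we solve at most

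$$2(T+1)(mK+4T+2)$$

linear programs, each of the stated size.

Recursion (7) is needed only at points of $[0,\Gamma_T]$ congruent modulo $1$ to a budget, or to $\rho(y)$ for one of the $O(T^2)$ candidates of the second kind. This gives $O(T^2K)$ points for each of $T$ periods, with $O(m)$ moves from each. Thus $O(T^3mK)$ operations suffice, including those that set up the programs.

The general bounds follow from $m\le T$, and the integral bounds from $m=1$. On rational data the candidates have polynomial encoding length, and each value of (7) is a sum of at most $T$ values of (6). Since $K\le T+1$, the running time is polynomial. ■

The prices cannot be dispensed with, even for integral budgets.

**Example 2.4** Let $T=3$, $\sigma=0$, $x_1=3$, $\mu=(2,2,2)$, $\delta=(2,0,2)$, $b=(0,3,1)$, $h=c=0$ and all $\Gamma_t=1$. If $d_1\le2$, the cost is at most $7$. If $d_1=2+2z$ with $0\le z\le1$, the largest cost is $\min\{7+4z,\,10-2z\}$. So the unique worst case is $d=(3,2,3)$, of cost $9$. Its head uses risk $1/2$, which is not in $G=\{0,1\}$. Formula (8) finds it with $k=1$ and $\lambda=2$.

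### 2.3 Termination of the decomposition

Let $M=\sum_t(c_t+h_t+b_t)$.

**Lemma 2.5** *In the risk budgets model, Algorithm 1.2 stops within $2+M\bar\sigma/\epsilon$ iterations. Its output has worst-case cost at most $\min_{\sigma\ge0}V(\sigma)+\epsilon$.*

*Proof.* For $\sigma\ge\bar\sigma$, formula (5) holds with $k=0$ and is nondecreasing in $\sigma$. So nothing is lost by restricting to $[0,\bar\sigma]$, and $L\le\min V\le U$ throughout. This gives the guarantee on the output.

By (1), each $Y_t$ has slopes $0$ or $1$ in $\sigma$, so $cost(\cdot,d)$ is $M$-Lipschitz. Let $\sigma$ be the current iterate, and let $\sigma'$ be an earlier one with worst case $d'\in\tilde D$. Then

$$L\ \ge\ cost(\sigma,d')\ \ge\ V(\sigma')-M|\sigma-\sigma'|\ \ge\ U-M|\sigma-\sigma'|.$$

Hence, until the algorithm stops, the numbers $M\sigma\in[0,M\bar\sigma]$ are pairwise more than $\epsilon$ apart. ■

## 3 Extensions

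### 3.1 The box model

Suppose $\sigma\ge0$ and $\Gamma_t=t$ for all $t$. Then the best tail in $Q(k,\ell)$ has value $\sum_{t>k}\phi_t(1)$, whatever the head.

For the head, start at $d=\mu-\delta$ and raise $d_k,d_{k-1},\dots,d_1$ to their upper bounds, one after another. Among heads with a given total $D_k$, the one on this path minimizes all of $D_1,\dots,D_{k-1}$ at once. Lowering these sums preserves (4) and does not decrease $\ell$. So if $P_k\ne\emptyset$, the path contains an optimal head.

The path has $k$ segments. On each, $\ell$ and the constraints (4) are affine in one variable, so running sums give the best point in constant time. Summing over $k$ gives $O(T^2)$ operations, which proves (iii).

### 3.2 Negative basestocks

The proof of Theorem 1.1 used $\sigma\ge0$ only to write the bracket in (5) as a maximum of two affine functions. For any $\sigma$, the sequence $x_1-D_t$ is nonincreasing. The bracket is therefore the maximum of $k+1$ affine functions, indexed by $0\le n\le k$. The $n$th one replaces $\mathcal W_t(x)$ by $h_tx$ for $t\le n$ and by $-b_tx$ for $n<t\le k$.

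With $\ell$ ranging over these functions, the proof is unchanged. So Theorem 1.1 holds for $\sigma<0$ as well, with the numbers of programs and operations multiplied by $O(T)$.
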